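\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}

\title{Projection-free Online Exp-concave Optimization\\ with One Frank-Wolfe Step per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

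\begin{document}
\maketitle

\begin{abstract}
We revisit online optimization of exp-concave losses over a convex set in $\reals^n$ that is given by a linear optimization oracle (LOO). For smooth losses, Garber and Kretzu (COLT 2023) proved that $O(T)$ oracle calls suffice for regret $\tO(n^{2/3}T^{2/3})$ over $T$ rounds, and that $n$ can be replaced by $\rho$ when the gradients lie close to a $\rho$-dimensional subspace. Their proof combines a blocked Online Newton Step with infeasible projections, which are computed by two nested loops. We give a short, self-contained proof of all the guarantees in their main theorem by using a simpler algorithm: one Frank-Wolfe step per round on the objective of Follow The Approximate Leader. The analysis consists of adding two elementary inequalities and applying the usual log-determinant estimate. It does not use smoothness, and it requires nothing of the losses outside the feasible set. The same argument covers a sketched variant with $O(\rho n)$ space and amortized time per round.
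\end{abstract}

\section{Introduction}

Projection-free methods for online convex optimization (OCO) \cite{HazanBook} are designed for feasible sets $\mK\subset\reals^n$ over which minimizing a linear function is much cheaper than projecting. They access $\mK$ only through a linear optimization oracle (LOO), and aim for low regret with about one oracle call per round. The basic method of this kind is Online Frank-Wolfe \cite{HK12}, whose regret over $T$ rounds of convex Lipschitz losses is $O(T^{3/4})$.

Exp-concave losses, such as those of linear regression and portfolio selection, admit regret $O(n\log T)$ through Online Newton Step (ONS) or Follow The Approximate Leader (FTAL) \cite{HAK07}. Both methods solve a quadratic program over $\mK$ in every round. Garber and Kretzu \cite{GK23} showed that if the losses are also smooth, then a deterministic algorithm with $O(T)$ LOO calls attains regret $\tO(n^{2/3}T^{2/3})$. Their main theorem has two further bounds, in terms of the spectrum of the observed gradients. One holds for all ranks $\rho$ at once. The other is tuned to a given $\rho$ and does not involve $n$.

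Their proof, which is the only one we know of, has three layers. The Frank-Wolfe method \cite{FW56}, together with its duality-gap convergence theorem \cite{Jaggi13}, produces separating hyperplanes in a matrix norm. A second loop, extending \cite{GK22}, turns these hyperplanes into an approximately-feasible projection. Finally, ONS is run in blocks on the resulting infeasible points, and smoothness is used to transfer its regret to nearby feasible points. Four parameters are then balanced against the oracle budget.

Our contribution is a proof that needs none of these layers. We keep the quadratic objective of FTAL and take a single Frank-Wolfe step on it in each round. Feasibility and the oracle count are then immediate, and the regret is controlled by one potential function (Lemma~\ref{lem:potential}). This yields all three regret bounds of \cite{GK23} within the same oracle, space and time budgets (Theorem~\ref{thm:main}). The terms involving the smoothness parameter disappear, which answers the question, raised in Section~6 of \cite{GK23}, of whether smoothness can be dropped. Table~\ref{tab} compares the results. Changing the algorithm is part of the simplification: the theorem in \cite{GK23} is phrased for their ONS variant, and we prove its guarantees for Algorithm~\ref{alg:main} instead.

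\begin{table}[t]
\centering\footnotesize\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}\hline
Reference & Losses & LOO calls & Other runtime & Regret\\\hline
\cite{HK12} & convex & one per round & $nT$ & $GRT^{3/4}$\\\hline
\cite{GK23} & exp-concave, smooth & $T$ in total & $n^2T$ & $(\beta R^2+(GR+\alpha^{-1})n^{2/3})T^{2/3}$\\\hline
Theorem~\ref{thm:main} & exp-concave & one per round & $n^2T$ & $(GR+\alpha^{-1})n^{2/3}T^{2/3}$\\\hline
\cite{GK23} & exp-concave, smooth, $(*)$ & $T$ in total & $\rho nT$ & $(\beta R^2+(GR+\alpha^{-1})\rho^{2/3})T^{2/3}$\\\hline
Theorem~\ref{thm:sketch} & exp-concave, $(*)$ & one per round & $\rho nT$ & $(GR+\alpha^{-1})\rho^{2/3}T^{2/3}$\\\hline
\end{tabular}
\caption{Deterministic LOO-based methods, for large $T$ and up to constants and logarithms. Here $G$ bounds the gradients, $R$ is the radius of $\mK$, and $\alpha,\beta$ are the exp-concavity and smoothness parameters. Condition $(*)$ is $\Omega_\rho=O(G^2T^{2/3})$, with $\Omega_\rho$ as in Eq.~\eqref{eq:omega}.}\label{tab}
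\end{table}

The ingredients of the proof come from earlier work. Tracking a regularized leader with one Frank-Wolfe step per round is the idea of Hazan and Kale \cite{HK12}. The quadratic surrogates and the log-determinant estimate are due to Hazan, Agarwal and Kale \cite{HAK07}. The closest algorithms are those of \cite{KG21,WZ21}, which obtain regret $O(T^{2/3})$ for strongly convex losses; in particular, Wan and Zhang \cite{WZ21} use line-search on isotropic quadratic surrogates. These analyses bound the optimization error separately in each round. That is poorly suited to exp-concave losses, where the relevant local norms of the gradients are small only on average, so we amortize instead. The closest analysis is the potential-based proof of the $T^{3/4}$ rate by Weibel, Gaillard, Koolen and Taylor \cite{WGKT26a}. For linear surrogates, our potential belongs up to scaling to the family they explore numerically (their Eq.~(7)), although they analyze a different member of it. What we add is the observation that this potential has a very short analysis which is unaffected by a changing matrix norm, and that this suffices for the results of \cite{GK23}.

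\paragraph{Other rates with a LOO:}
For smooth convex losses, the randomized method of \cite{HM20} has expected regret $O(\sqrt{n}\,T^{2/3})$. For general convex Lipschitz losses, recent lower bounds in oracle models \cite{Agg26,Sinha26,WGKT26b} show that $T^{3/4}$ is the best dimension-free rate with a constant number of calls per round. We do not use these results.

\section{Preliminaries}

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, and $\|\x\|_{\A}^2=\x^\top\A\x$ for a positive semidefinite matrix $\A$. The eigenvalues of a symmetric matrix $\A$ are $\lambda_1(\A)\ge\dots\ge\lambda_n(\A)$, and $\preceq$ is the semidefinite order. We write $[\x,\bv]$ for the segment between $\x$ and $\bv$, and $[n]=\{1,\dots,n\}$. Logarithms are natural, and $\tO$ hides constants and powers of $\log T$.

\subsection{Problem setup: online exp-concave optimization with a LOO}
Let $\mK\subset\reals^n$ be convex, compact, and contained in the ball of radius $R$ about the origin. Given $\p\in\reals^n$, the LOO returns a minimizer of $\p^\top\bv$ over $\bv\in\mK$. In round $t\in[T]$ the learner plays $\x_t\in\mK$ and then observes a differentiable loss $f_t$. The regret is
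\[
\R_T=\sum_{t=1}^Tf_t(\x_t)-\min_{\bu\in\mK}\sum_{t=1}^Tf_t(\bu).
\]

\begin{assumption}\label{ass}
There are $G,\alpha>0$ such that, with $\eta=\max\{12GR,\,2/\alpha\}$, for all $t\in[T]$ and $\x,\bu\in\mK$ we have $\|\nabla f_t(\x)\|\le G$ and
\[
f_t(\x)-f_t(\bu)\le\nabla f_t(\x)^\top(\x-\bu)-\frac1{2\eta}\big(\nabla f_t(\x)^\top(\x-\bu)\big)^2 .
\]
\end{assumption}

This assumption is in force throughout, and it gives the trivial bound $\R_T\le2GRT$. It is weaker than Assumption~1 of \cite{GK23}, which requires the same two inequalities, and also $\beta$-smoothness, on the whole ball of radius $3R$. It holds whenever the gradients are bounded by $G$ and the losses are $\alpha$-exp-concave on $\mK$, meaning that $e^{-\alpha f_t}$ is concave.\footnote{The argument is that of \cite{HAK07}. Since $2/\eta\le\alpha$, the function $e^{-2f_t/\eta}$ is concave. Its tangent inequality at $\x$ reads $f_t(\x)-f_t(\bu)\le\frac\eta2\log(1+s)$, where $s=\frac2\eta\nabla f_t(\x)^\top(\x-\bu)$. Since $|s|\le1/3$, we have $\log(1+s)\le s-s^2/4$.}

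Following \cite{GK23}, we measure how far the gradients observed by the algorithm are from having rank $\rho\in[n]$ by
\begin{equation}\label{eq:omega}
\Omega_\rho=\sum_{i=\rho+1}^n\lambda_i(\bH),\qquad\text{where}\quad\bH=\sum_{t=1}^T\nabla_t\nabla_t^\top .
\end{equation}
Our algorithm observes $\nabla_t=\nabla f_t(\x_t)$, whereas theirs observes gradients at auxiliary infeasible points. In the motivating case $f_t(\x)=g_t(\ba_t^\top\x)$ with $|g_t'|\le c$, one has $\Omega_\rho\le c^2\sum_{i>\rho}\lambda_i(\sum_t\ba_t\ba_t^\top)$ wherever the gradients are taken.

\subsection{Online Frank-Wolfe with quadratic surrogates}\label{sec:alg}
Fix a regularization weight $\mu>0$ and define
\[
\ell_t(\x)=2\eta\nabla_t^\top(\x-\x_t)+\big(\nabla_t^\top(\x-\x_t)\big)^2,\qquad
F_t(\x)=\mu\|\x-\x_1\|^2+\sum_{s=1}^t\ell_s(\x).
\]
The function $F_t$ is a quadratic with Hessian $2\A_t$, where $\A_t=\mu\I+\sum_{s=1}^t\nabla_s\nabla_s^\top$. By the definition of $\ell_t$ and Assumption~\ref{ass},
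\begin{equation}\label{eq:surrogate}
\ell_t(\x_t)=0,\qquad
2\eta\big(f_t(\x_t)-f_t(\bu)\big)\le-\ell_t(\bu)\le2\eta\nabla_t^\top(\x_t-\bu)\quad\text{for all }\bu\in\mK .
\end{equation}
Regularized FTAL would minimize $F_t$ over $\mK$. Algorithm~\ref{alg:main} minimizes it over one segment.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{horizon $T$, constant $\eta$ of Assumption~\ref{ass}, weight $\mu>0$, any point $\x_1\in\mK$}
\For{$t=1,\dots,T$}{
Play $\x_t$ and observe $\nabla_t=\nabla f_t(\x_t)$\;
Call the LOO to get $\bv_t\in\argmin_{\bv\in\mK}\nabla F_t(\x_t)^\top\bv$\;
Set $\x_{t+1}=\argmin_{\x\in[\x_t,\bv_t]}F_t(\x)$\;
}
\caption{Follow The Approximate Leader via One Frank-Wolfe Step}\label{alg:main}
\end{algorithm}

All iterates are feasible, since $\mK$ is convex. To run the algorithm it suffices to maintain $\A_t$ and $\p_t=\frac12\nabla F_t(\x_t)$. Starting from $\p_0=\mathbf 0$ and $\x_0=\x_1$, we have
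\begin{equation}\label{eq:implement}
\p_t=\p_{t-1}+\A_{t-1}(\x_t-\x_{t-1})+\eta\nabla_t,\qquad
\x_{t+1}=\x_t+\min\Big\{1,\frac{\p_t^\top(\x_t-\bv_t)}{\|\x_t-\bv_t\|_{\A_t}^2}\Big\}(\bv_t-\x_t),
\end{equation}
with $\x_{t+1}=\x_t$ if $\bv_t=\x_t$. Apart from $O(n)$ vector operations, a round therefore costs one LOO call, one rank-one update and two matrix-vector products. No matrix is inverted.

\section{A Potential Function for One Frank-Wolfe Step}

The following lemma is the core of the proof. Suppose that the played point is at distance $r$ from the minimizer of $F_t$. The regret charged to this round is at most linear in $r$, while the progress of the Frank-Wolfe step is quadratic in $r$. Their difference is bounded whatever the value of $r$, so we never have to show that $r$ is small.

\begin{lemma}\label{lem:potential}
If $\mu\le G^2T$, then for every $\sigma\in(0,1]$ Algorithm~\ref{alg:main} satisfies
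\[
\R_T\le\frac{2R^2\mu}{\eta}+\frac\eta\sigma\sum_{t=1}^T\|\nabla_t\|_{\A_t^{-1}}^2+\frac{(2\sigma GRT)^2}{\eta}.
\]
\end{lemma}

\begin{proof}
Let $\z_t$ minimize $F_t$ over $\mK$, let $r_t=\|\x_t-\z_t\|_{\A_t}$, and define
\[
\Phi_t=F_t(\x_{t+1})-2F_t(\z_t).
\]
Then $\Phi_0=0$, and $\Phi_T\ge-F_T(\z_T)\ge-F_T(\bu)$ for every $\bu\in\mK$. Summing Eq.~\eqref{eq:surrogate} at the best fixed point $\bu$ gives
\begin{equation}\label{eq:regret}
2\eta\R_T\le\mu\|\bu-\x_1\|^2-F_T(\bu)\le4R^2\mu+\Phi_T .
\end{equation}
We bound the change in each of the two terms of $\Phi_t$. First, by the optimality of $\z_{t-1}$, Eq.~\eqref{eq:surrogate} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:leader}
F_{t-1}(\z_{t-1})-F_t(\z_t)\le F_{t-1}(\z_t)-F_t(\z_t)=-\ell_t(\z_t)\le2\eta\|\nabla_t\|_{\A_t^{-1}}\,r_t .
\end{equation}
Second, by the choice of $\bv_t$ and the first-order optimality of $\z_t$,
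\[
\nabla F_t(\x_t)^\top(\bv_t-\x_t)\le\nabla F_t(\x_t)^\top(\z_t-\x_t)=\nabla F_t(\z_t)^\top(\z_t-\x_t)-2r_t^2\le-2r_t^2 .
\]
Also $\|\bv_t-\x_t\|_{\A_t}^2\le4R^2(\mu+G^2T)\le8G^2R^2T$. Since $F_{t-1}(\x_t)=F_t(\x_t)$, and the line-search does at least as well as the step-size $\sigma$,
\begin{equation}\label{eq:step}
F_t(\x_{t+1})-F_{t-1}(\x_t)\le F_t\big(\x_t+\sigma(\bv_t-\x_t)\big)-F_t(\x_t)\le-2\sigma r_t^2+8\sigma^2G^2R^2T .
\end{equation}
Adding twice Eq.~\eqref{eq:leader} to Eq.~\eqref{eq:step} and maximizing over $r_t$, we get
\[
\Phi_t-\Phi_{t-1}\le4\eta\|\nabla_t\|_{\A_t^{-1}}\,r_t-2\sigma r_t^2+8\sigma^2G^2R^2T
\le\frac{2\eta^2}{\sigma}\|\nabla_t\|_{\A_t^{-1}}^2+8\sigma^2G^2R^2T .
\]
Sum over $t$, substitute into Eq.~\eqref{eq:regret}, and divide by $2\eta$.
\end{proof}

\section{LOO-based Follow The Approximate Leader}

It remains to bound the sum in Lemma~\ref{lem:potential} and to choose $\sigma$. For the sum we use the log-determinant estimate of \cite{HAK07}, with the spectrum split as in \cite{GK23}. We include its proof.

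\begin{lemma}\label{lem:logdet}
For every $\rho\in[n]$ we have $\sum_{t=1}^T\|\nabla_t\|_{\A_t^{-1}}^2\le\rho\log(1+G^2T/\mu)+\Omega_\rho/\mu$.
\end{lemma}

\begin{proof}
Applying $1-s\le-\log s$ to the eigenvalues of $\A_t^{-1/2}\A_{t-1}\A_t^{-1/2}$ gives
\begin{equation}\label{eq:logdet}
\Tr\big(\A_t^{-1}(\A_t-\A_{t-1})\big)\le\log\det\A_t-\log\det\A_{t-1}.
\end{equation}
The left side equals $\|\nabla_t\|_{\A_t^{-1}}^2$, and the right sides sum to $\sum_{i=1}^n\log(1+\lambda_i(\bH)/\mu)$. Now use $\lambda_i(\bH)\le G^2T$ for $i\le\rho$, and $\log(1+s)\le s$ for $i>\rho$.
\end{proof}

The three items of the next theorem are those of the main theorem of \cite[Section~4]{GK23}, without the term $\beta R^2T^{2/3}$ and without a lower bound on $T$.

\begin{theorem}\label{thm:main}
Let $T\ge1$, $d\ge1$ and $L=\log(1+T^{1/3})$. Under Assumption~\ref{ass}, Algorithm~\ref{alg:main} with $\mu=G^2d^{1/3}T^{2/3}$ satisfies, for all $\rho\in[n]$ simultaneously,
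\begin{equation}\label{eq:main}
\R_T\le\Big(2GRd^{1/3}+4GRd^{1/6}\sqrt{\rho L}+\frac{\eta\rho L}{4d^{1/3}}\Big)T^{2/3}
+4RT^{1/3}\sqrt{\Omega_\rho}+\frac{\eta\,\Omega_\rho}{4G^2d^{2/3}} .
\end{equation}
In particular:
\begin{enumerate}
\item With $d=n$, we have $\R_T=\tO\big((GR+\alpha^{-1})n^{2/3}T^{2/3}\big)$.
\item With the same choice $d=n$, for every $\rho\in[n]$,
\begin{align*}
\R_T={}&\tO\Big(\big(GR(\rho^{1/2}n^{1/6}+n^{1/3})+\alpha^{-1}n^{-1/3}\rho\big)T^{2/3}\Big)\\
&+O\Big(RT^{1/3}\sqrt{\Omega_\rho}+G^{-2}n^{-2/3}(GR+\alpha^{-1})\Omega_\rho\Big).
\end{align*}
\item For a given $\rho\in[n]$, with $d=\rho$,
\[
\R_T=\tO\Big((GR+\alpha^{-1})\rho^{2/3}T^{2/3}+RT^{1/3}\sqrt{\Omega_\rho}+G^{-2}\rho^{-2/3}(GR+\alpha^{-1})\Omega_\rho\Big).
\]
\end{enumerate}
The algorithm is deterministic, makes $T$ calls to the LOO, and otherwise uses $O(n^2)$ space and $O(n^2T)$ time.
\end{theorem}

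\begin{proof}
The resource bounds follow from Eq.~\eqref{eq:implement}. If $d>T$, the first term of Eq.~\eqref{eq:main} exceeds the trivial bound $2GRT$. So assume $d\le T$, that is, $\mu\le G^2T$. Let
\[
S=\rho L+\Omega_\rho/\mu,\qquad W=\eta^{1/3}(GRTS)^{2/3},\qquad\sigma=\tfrac12\big(\eta^2S/(GRT)^2\big)^{1/3}.
\]
Since $G^2T/\mu\le T^{1/3}$, Lemma~\ref{lem:logdet} bounds the sum in Lemma~\ref{lem:potential} by $S$. We have $\eta S/\sigma=2W$ and $(2\sigma GRT)^2/\eta=W$. So if $\sigma\le1$, Lemma~\ref{lem:potential} gives
\begin{equation}\label{eq:sharp}
\R_T\le\frac{2R^2\mu}{\eta}+3W .
\end{equation}
If $\sigma>1$, then $W=GRT\sqrt{2\sigma S}>GRT$ because $S\ge\log2$, and Eq.~\eqref{eq:sharp} holds trivially.

The first term of Eq.~\eqref{eq:sharp} is at most $2GRd^{1/3}T^{2/3}$, since $\eta\ge GR$. For the second, the AM-GM inequality $3(ab^2)^{1/3}\le a+2b$ gives
\[
3W\le\frac{\eta ST^{2/3}}{4d^{1/3}}+4GRd^{1/6}T^{2/3}\sqrt S .
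\]
Substituting $S$ and using $\sqrt S\le\sqrt{\rho L}+\sqrt{\Omega_\rho/\mu}$ proves Eq.~\eqref{eq:main}.

Finally, $\eta\le12GR+2/\alpha$. Item~1 is the case $d=\rho=n$, where $\Omega_n=0$. Item~2 is the case $d=n$, using $\rho n^{-1/3}\le\rho^{1/2}n^{1/6}$. Item~3 is the case $d=\rho$.
\end{proof}

Two comments are in order. First, nothing is lost in the constants or logarithms: Eq.~\eqref{eq:main} also implies the explicit regret bounds in the appendix of \cite{GK23}, for any value $c\ge3$ of the universal constant there. Second, $\sigma$ appears only in the analysis, so the algorithm adapts to low rank by itself. With $d=1$, Eq.~\eqref{eq:sharp} gives regret $\tO\big((GR+\alpha^{-1})\rho^{2/3}T^{2/3}\big)$ for every $\rho$ with $\Omega_\rho=O(\rho G^2T^{2/3})$. This bound does not involve $n$ and needs no prior knowledge of $\rho$.

\section{Sketching for Low-dimensional Data}

As in \cite{LACL16,GK23}, the $n^2$ cost can be reduced with the Frequent Directions sketch \cite{GLPW16}. This section is not needed for Theorem~\ref{thm:main}. We use the buffered form of the sketch, given in Algorithm~\ref{alg:sketch}, and run Algorithm~\ref{alg:main} with
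\begin{equation}\label{eq:sketched}
\A_t=\mu\I+\B_t^\top\B_t,\qquad
\ell_t(\x)=2\eta\nabla_t^\top(\x-\x_t)+(\x-\x_t)^\top(\A_t-\A_{t-1})(\x-\x_t).
\end{equation}
The function $F_t$ is built from these surrogates as before. The matrix $\A_t$ is stored only through $\B_t$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{rank $\rho\in[n]$; $\B_0$ has $n$ columns and no rows}
\For{$t=1,\dots,T$}{
Form $\B_t$ by appending the row $\nabla_t^\top$ to $\B_{t-1}$, and set $\delta_t=0$\;
\If{$\B_t$ has $3\rho$ rows}{
Compute its singular values $s_1\ge s_2\ge\cdots$ and right singular vectors $\w_1,\w_2,\dots$\;
Set $\delta_t=s_{2\rho}^2$, where $s_i=0$ for $i>n$\;
Replace $\B_t$ by the matrix with rows $(s_i^2-\delta_t)^{1/2}\,\w_i^\top$, for those $i$ with $s_i^2>\delta_t$\;
}
}
\caption{Buffered Frequent Directions}\label{alg:sketch}
\end{algorithm}

\begin{theorem}\label{thm:sketch}
Fix $\rho\in[n]$ and let $\mu=G^2\rho^{1/3}T^{2/3}$. Under Assumption~\ref{ass}, Algorithm~\ref{alg:main} with the surrogates \eqref{eq:sketched} satisfies Eq.~\eqref{eq:main} with $d=\rho$ and with $4\Omega_\rho$ in place of $\Omega_\rho$. In particular, it satisfies Item~3 of Theorem~\ref{thm:main}. It makes $T$ calls to the LOO, and otherwise uses $O(\rho n)$ space and $O(\rho nT)$ time.
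\end{theorem}

The proof is in Appendix~\ref{app:sketch}. This recovers the sketching guarantee of \cite[Section~5]{GK23}. Because the sketch is larger by a constant factor, the two terms involving $\Omega_\rho$ improve by factors of $\rho^{1/2}$ and $\rho$.

\section{Discussion}
One Frank-Wolfe step per round on the FTAL objective achieves the guarantees of \cite{GK23}, without smoothness. An accurate solution of each quadratic program is unnecessary because unfinished optimization stays in the potential, where it is paid for by later steps. We do not know whether the rate $(nT)^{2/3}$ can be improved for exp-concave losses within the same oracle and time budgets.

\appendix
\section{Proof of Theorem~\ref{thm:sketch}}\label{app:sketch}

\begin{proof}
\emph{Resources.} The Hessian of $F_t$ is still $2\A_t$, and $\nabla\ell_t(\x_t)=2\eta\nabla_t$, so Eq.~\eqref{eq:implement} still applies. The matrix $\B_t$ has at most $3\rho$ rows, so storing it and multiplying a vector by $\A_t$ both cost $O(\rho n)$. As in \cite{GK23}, we charge $O(\rho^2n)$ time for each singular value decomposition. Each one leaves fewer than $2\rho$ rows, so there are at most $T/\rho$ of them. The total time is $O(\rho nT)$.

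\emph{Sketching error.} This step follows \cite{GLPW16}. Let $\E_t=\A_{t-1}+\nabla_t\nabla_t^\top-\A_t$. This matrix equals $\sum_i\min\{s_i^2,\delta_t\}\w_i\w_i^\top$ in rounds with a decomposition, and is zero otherwise. Hence $0\preceq\E_t\preceq\delta_t\I$ and $\Tr\E_t\ge2\rho\delta_t$. In particular, $\mu\I\preceq\A_t\preceq\mu\I+\bH$ for all $t$.

Put $\E=\sum_t\E_t$ and $\Delta=\sum_t\delta_t$. Then $\E\preceq\Delta\I$ and $\E=\bH-\B_T^\top\B_T\preceq\bH$. Using the first inequality for the top $\rho$ eigenvalues of $\E$ and the second for the rest, we get $\Tr\E\le\rho\Delta+\Omega_\rho\le\frac12\Tr\E+\Omega_\rho$. Therefore
\begin{equation}\label{eq:fd}
2\rho\Delta\le\Tr\E\le2\Omega_\rho .
\end{equation}

\emph{Regret.} As before, we may assume $\rho\le T$, that is, $\mu\le G^2T$. The new surrogate is the old one minus $\|\x-\x_t\|_{\E_t}^2$, which lies in $[0,4R^2\delta_t]$ on $\mK$. So Eq.~\eqref{eq:surrogate} holds with $4R^2\delta_t$ added to its rightmost expression. In the proof of Lemma~\ref{lem:potential}, the only effect is to add $4R^2\delta_t$ to the right side of Eq.~\eqref{eq:leader}. The bound of that lemma thus increases by
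\begin{equation}\label{eq:extra}
\frac{4R^2\Delta}{\eta}\le\frac{4R^2\Omega_\rho}{\eta\rho}\le\frac{\eta\,\Omega_\rho}{4G^2\rho^{2/3}},
\end{equation}
where we used Eq.~\eqref{eq:fd} and $\eta\ge4GR$.

Eq.~\eqref{eq:logdet} holds for any two positive definite matrices. Since $\nabla_t\nabla_t^\top=\A_t-\A_{t-1}+\E_t$ and $\Tr(\A_t^{-1}\E_t)\le\Tr(\E_t)/\mu$, it gives
\[
\sum_{t=1}^T\|\nabla_t\|_{\A_t^{-1}}^2\le\log\det(\A_T/\mu)+\frac{\Tr\E}{\mu}
\le\log\det(\I+\bH/\mu)+\frac{2\Omega_\rho}{\mu}\le\rho L+\frac{3\Omega_\rho}{\mu},
\]
where the last step splits the spectrum as in Lemma~\ref{lem:logdet}. Now repeat the proof of Theorem~\ref{thm:main} with $d=\rho$ and $S=\rho L+3\Omega_\rho/\mu$. It gives Eq.~\eqref{eq:main} with $3\Omega_\rho$ in place of $\Omega_\rho$, plus the term \eqref{eq:extra}. Raising $3\Omega_\rho$ to $4\Omega_\rho$ absorbs this term.
\end{proof}

\end{document}
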